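# Undetectable Watermarks via Deterministic Automata: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent theorem of Wang and Shang states that, if sparse Learning Parity with Noise (LPN) is hard, then some undetectable watermark for language models is represented by a probabilistic automaton. However, their argument passes through distribution learning and a quoted pseudorandomness principle, and its completeness analysis has a gap. We give a short, self-contained proof. It rests on one product formula, read in two ways: (i) given the key, the noise consists of LPN examples with prescribed labels, and (ii) given the noise, the key consists of independent noisy parity checks. The first reading gives undetectability and the second gives completeness. The automaton is deterministic, and the only tools are the inequalities of Jensen and Azuma–Hoeffding.

## 1 Introduction

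A watermark lets the holder of a secret key recognize text written by a language model. It is *undetectable* if no efficient observer without the key can tell that it is present, even after many queries (Christ, Gunn and Zamir, 2024).

Wang and Shang (2025) study watermarks whose sampling noise is emitted by a probabilistic automaton (PA). Their main theorem (Theorem 2, stated in full in their Appendix G) assumes that sparse LPN is hard at a noise level $0<q<\frac12$. It asserts that an undetectable scheme of this kind exists for binary texts of length $n=\Omega(\lambda^{3+c}\log\lambda)$, $c>0$, and for models whose entropy bound satisfies

$$\underline H(\mathsf{Model})>2+\log_2(1-q)-\frac{3-4q}{4(1-q)}\log_2(3-4q).\tag{1}$$

Their proof has two drawbacks. (1) It reaches undetectability through PAC learning, KL-PAC learning, and a proposition, quoted without proof, that turns unlearnable classes into weak pseudorandom functions. (2) Its key affects only every $(\lambda+1)$-th token. A model that is constant at those positions and uniform elsewhere satisfies Equation 1 for large $\lambda$, yet its watermarked text is independent of the key. The construction therefore has to change.

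We plant an independent noisy parity at random positions in each block of the noise. This has the following consequences:

- **Undetectability takes one reduction.** Resampling a coordinate of the LPN examples produces either the real game or a game with no watermark, so a successful adversary reveals the secret. No pseudorandom function, learning theorem or hybrid argument is needed.
- **Completeness is a sum of independent terms.** The text can be sampled before the key. Given the text, the detector's checks are independent, however adaptive the model is.
- **The same proof gives more.** The automaton is deterministic, and length $\lambda^3$ suffices under Equation 1. Any positive constant entropy bound suffices at a larger polynomial length.

## 2 Related work

**Watermarking of language models.** Decoding from uniform noise by inverse transform sampling appears in Kuditipudi et al. (2024) and in Christ, Gunn and Zamir (2024). From Christ and Gunn (2024) we take the ideas of correlating tokens with pseudorandom bits and of counting satisfied sparse parity checks under a random mask. The closest construction is the binary pseudorandom code of Golowich and Moitra (2024), which masks and permutes noisy samples of a local weak pseudorandom function. In these codes the checks are spread over the whole codeword. The obvious automaton stores a bit for each unfinished check and has exponentially many states. Our checks lie in disjoint intervals, so one bit is enough, and we need no intermediate coding theorem. Our estimate for sampling without replacement is of the kind used by Christ and Gunn and by Ghentiyala and Guruswami (2024).

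**Probabilistic automata.** The automaton that stores a position and a running parity is due to Kearns et al. (1994). Wang and Shang proposed using it as a source of watermark noise.

**Noisy parities.** Deriving pseudorandomness from LPN goes back to Blum et al. (1993). Testing a secret one coordinate at a time is a standard search-to-decision method; see Regev (2005). Filtering examples by their label to obtain a noisy parity distribution appears in Beretta (2025). Our contribution is an arrangement of these ingredients that has a short direct analysis. No result of these papers is used as a black box.

## 3 Preliminaries

The security parameter is $\lambda$, and the generation length $n=n(\lambda)$ is polynomially bounded. All parameters are efficiently computable. As in the full statement of Wang and Shang, tokens are binary, and we write them as $\pm1$. We put

$$x_S=\prod_{i\in S}x_i,\qquad v_+=\max(v,0),\qquad k=\lfloor\log_2\lambda\rfloor,\qquad \rho=1-2q,$$

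and denote the binary entropy function by $h$.

**Definition 1 (Language Model and Entropy Bound).** A model, with its prompt fixed, assigns to each prefix $y_{1:i-1}$ the probability $p_i$ that $y_i=+1$. Its entropy bound $\underline H(\mathsf{Model})$ is the infimum of $\frac1n\sum_{i=1}^n h(p_i)$ over the texts $y$ it can generate.

**Definition 2 (Watermarking Scheme Represented by a PA).** An efficiently sampled key specifies a PA whose symbols are probability distributions. At step $i$ the automaton emits a symbol, noise $u_i$ is drawn from that symbol, and a decoder computes $y_i$ from $u_i$ and $p_i$. The automaton is *deterministic* (a PDFA) if it has one initial state and its next state is determined by its current state and the emitted symbol.

An efficient detector sees only the key and the text. The scheme is *sound* if any text independent of the key is accepted with negligible probability. It is *complete* for a model if the watermarked text is rejected with negligible probability, over the key and the noise.

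**Assumption 1 (Sparse LPN at Noise Level $q$).** An example for a $k$-set $S\subseteq[\lambda]$ is a pair $(w,\,e\,w_S)$. Here $w$ is uniform in $\{\pm1\}^\lambda$, and $e$ is an independent sign that equals $-1$ with probability $q$. For every probabilistic polynomial-time algorithm and all sufficiently large $\lambda$, there is a $k$-set $S$ that the algorithm recovers from independent examples with probability less than $2/3$.

This is the usual search problem. Its hardness follows from the pseudorandomness of noisy sparse parities on which Wang and Shang's proof relies; see also Appendix A.

We use the **Azuma–Hoeffding inequality** (Hoeffding, 1963; Azuma, 1967). If $X_1,\dots,X_m\in[-1,1]$ are adapted to a filtration $(\mathcal F_i)$ and $\eta>0$, then

$$\Pr\Big[\frac1m\sum_{i=1}^m\big(X_i-\mathbb E[X_i\mid\mathcal F_{i-1}]\big)\ge\eta\Big]\le e^{-m\eta^2/2}.\tag{2}$$

The same bound holds for the lower tail. Independent variables are a special case.

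## 4 Constructing watermarks through deterministic automata

The construction has two parameters, a number of blocks $t\le n/\lambda$ and a threshold $\theta>0$.

### 4.1 The key and the automaton

Let $B_1,\dots,B_t$ be consecutive disjoint intervals of $[n]$, each of length $N=\lfloor n/t\rfloor\ge\lambda$. Fewer than $t$ positions are left over. For each $j$ the key holds a uniform $k$-set $S_j\subseteq B_j$ and a fair sign $z_j$, all independent.

The automaton emits signs $x_1,\dots,x_n$. Its states are the pairs $(i,\sigma)$ with $0\le i\le n$ and $\sigma=\pm1$. It starts at $(0,1)$ and stops at $(n,1)$. From $(i-1,\sigma)$ it moves as follows.

| Position $i$ | Probability of emitting $x_i$ | Next state |
|---|---|---|
| in no $S_j$ | $1/2$ | $(i,\sigma)$ |
| in $S_j$, but not its largest element | $1/2$ | $(i,\sigma x_i)$ |
| the largest element of $S_j$ | $(1+\rho z_j\sigma x_i)/2$ | $(i,1)$ |

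This is a PDFA. Multiplying the transition probabilities gives

$$\Pr[x\mid\mathsf{sk}]=2^{-n}\prod_{j=1}^t\big(1+\rho\,z_j\,x_{S_j}\big).\tag{3}$$

### 4.2 Decoding and detection

The symbol $x_i=+1$ stands for the uniform distribution on $[0,\frac12)$, and $x_i=-1$ for the uniform distribution on $[\frac12,1)$. The noise $u_i$ is drawn accordingly. The decoder outputs $y_i=+1$ if $u_i<p_i$, and $y_i=-1$ otherwise. If $x$ is uniform, then $u$ is uniform on $[0,1)^n$, and $y$ has exactly the model's distribution.

The detector accepts a text of length $n$ if

$$\psi=\frac1t\sum_{j=1}^t z_j\,y_{S_j}\ \ge\ \theta,$$

and it rejects all other texts.

**Finite precision.** In binary, $u_i$ is one bit fixed by $x_i$, followed by fair bits. Its first $\lambda$ bits are therefore emitted by a subordinate binary PDFA with $\lambda+1$ states, as in Wang and Shang's hierarchy. Truncation changes a token only if $u_i$ shares these bits with $p_i$, which has conditional probability at most $2^{1-\lambda}$. This is negligible over polynomially many tokens, so we analyze real-valued noise.

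## 5 Expressiveness of PDFA-based watermarking schemes

**Undetectability.** We use Wang and Shang's chosen prompt game. A key is sampled, and the adversary may adaptively request watermarked texts from efficient models of its choice. Each request uses a fresh run of the automaton. The adversary also names a challenge model and receives one of its texts, watermarked or not according to a fair bit. It wins if it guesses that bit. Its *advantage* is the distance of its winning probability from $\frac12$.

**Definition 3 (Undetectability).** A scheme is undetectable if every probabilistic polynomial-time adversary has negligible advantage.

**Theorem 1.** *(Abridged) If sparse LPN is hard, then for every positive constant entropy bound there is an undetectable, complete and sound watermarking scheme represented by a PDFA of polynomial size.*

Appendix B gives the full statement, shows that it contains Wang and Shang's theorem, and proves it.

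## 6 Conclusion

Equation 3 carries the whole argument. With the key fixed, it describes filtered LPN examples. With the noise fixed, it describes independent parity checks. These two readings prove Wang and Shang's theorem directly from the search problem, and they show that nondeterminism is unnecessary.

## A Limitations

**Reading of the hypotheses.** Wang and Shang phrase sparse LPN in PAC terminology, but their proof uses hardness on uniform examples, which is also the standard meaning of LPN. Assumption 1 follows that use, with the usual convention that hardness holds for all large $\lambda$. Neither their argument nor ours derives security from hardness under some unspecified example distribution.

We read the infimum in their entropy bound as ranging over generated texts. A bound averaged over texts could not suffice. It would allow a model to print one fixed string with small constant probability, and a sound detector must reject that string.

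**Scope.** As in the original theorem, no robustness to edits is claimed, and exhaustive search breaks the scheme in time $\lambda^{O(\log\lambda)}$. At the same LPN dimension our key is longer than theirs. The last paragraph of the proof brings it below $\lambda$ bits by using a polynomially smaller dimension, under the same assumption.

## B Full statement and proof of Theorem 1

**Theorem 2.** *Suppose Assumption 1 holds for some $0<q<\frac12$. Fix $0<r\le\frac12$ and an integer $d>2\log_2\frac1{2r}$. For every polynomially bounded $n\ge\lambda^{d+1}$, there is a watermarking scheme of generation length $n$, represented by a PDFA with $2n+2$ states, that is undetectable, sound, and complete for every model with $\underline H(\mathsf{Model})\ge h(r)$. For large $\lambda$, the key can be taken to have at most $\lambda$ bits.*

The right side of Equation 1 equals $h(r)$ for $r=\frac1{4(1-q)}\in(\frac14,\frac12)$. For this $r$ we may take $d=2$, so every polynomial length $n\ge\lambda^3$ is covered. Theorem 2 thus contains Wang and Shang's theorem for every $q$ and every $c>0$.

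*Proof.* Fix a rational $\alpha$ with $2^{-d/2}<\alpha<2r$. Use the scheme of Section 4 with $t=\lambda^d$ and $\theta=\rho\alpha^k/2$. Then

$$t\theta^2\ge\tfrac14\rho^2(2^d\alpha^2)^k=\lambda^{\Omega(1)},$$

so $e^{-t\theta^2/2}$ is negligible.

**Undetectability.** Suppose an adversary has advantage at least $\varepsilon=\lambda^{-C}$ for infinitely many $\lambda$, where $C$ is a positive integer. For these $\lambda$ we recover any $k$-set $S$ from its examples, which we pad with fair signs to $N$ coordinates.

To test a coordinate $i\in[\lambda]$, replace $w_i$ in every example by a fresh fair sign, keep the label, and play the game as follows. Choose independent fair signs $z_j$ and uniform bijections $g_j:[N]\to B_j$. Whenever a run of the automaton is needed, fill each block $B_j$ by drawing new examples until one has label $z_j$, and set $x_{g_j(l)}=w_l$ for $l\in[N]$. Leftover positions get fair signs.

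- If $i\notin S$, resampling does not change the distribution of the examples. Given the label $z_j$, the vector $w$ has probability $2^{-N}(1+\rho z_jw_S)$. By Equation 3 we are playing the real game with the key $(g_j(S),z_j)_{j\le t}$, which is uniform whatever $S$ is. The winning probability differs from $\frac12$ by at least $\varepsilon$.
- If $i\in S$, the label contains the discarded sign as a factor, so it is independent of the new $w$. Every run yields a fresh uniform $x$, so watermarked and unwatermarked texts have the same distribution. The winning probability is exactly $\frac12$.

Play $\lambda/\varepsilon^2$ independent games, and let $i$ *pass* if the fraction won differs from $\frac12$ by less than $\varepsilon/2$. By Equation 2, the set of passing coordinates is $S$, except with probability $2\lambda e^{-\lambda/8}$. Labels are fair signs, so aborting after $\lambda$ consecutive rejected draws gives polynomial running time at a negligible cost in success probability. This contradicts Assumption 1.

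**Completeness.** By Equation 3, the joint distribution of $x$ and the key is

$$2^{-n}\prod_{j=1}^t\binom Nk^{-1}\frac{1+\rho z_jx_{S_j}}2 .$$

We may therefore sample in the opposite order. First draw $u$ uniformly from $[0,1)^n$, which determines $x$ and $y$. Then independently draw uniform $k$-sets $S_j\subseteq B_j$ and signs $e_j$ of mean $\rho$, and put $z_j=e_jx_{S_j}$. The terms of $\psi$ become

$$z_j\,y_{S_j}=e_j\prod_{i\in S_j}x_iy_i.\tag{4}$$

Let $P_i$ be the model's probability of the chosen token $y_i$, and let $r_i=\min(p_i,1-p_i)$. Fixing $y$ confines $u$ to a box whose $i$-th side is $[0,p_i)$ or $[p_i,1)$. Given $y$, the $x_i$ are thus independent, and $x_i\ne y_i$ with probability $(P_i-\frac12)_+/P_i$. Hence the $t$ terms in Equation 4 are independent given $y$, and

$$a_i:=\mathbb E[x_iy_i\mid y]=r_i/P_i\in[0,1].$$

Concavity gives $h(\frac1n\sum_i r_i)\ge\frac1n\sum_i h(r_i)\ge h(r)$, so $\frac1n\sum_i r_i\ge r$. Also $a_i$ depends only on $y_{1:i}$, and summing over the values of $y_i$ gives $\mathbb E[a_i\mid y_{1:i-1}]=2r_i$. Since $\alpha<2r$, Equation 2 shows that, except with probability $e^{-\Omega(n)}$,

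$$\frac1n\sum_{i=1}^n a_i\ \ge\ \alpha+\frac{k+1}\lambda .$$

Fix such a text $y$, and let $\bar a_j$ be the mean of the $a_i$ over $B_j$. Fewer than $n/\lambda$ positions are left over, so $\frac1t\sum_j\bar a_j\ge\alpha+k/\lambda$.

Draw the elements of $S_j$ one at a time. Before each draw, the values $a_i$ remaining in $B_j$ are nonnegative and sum to at least $N\bar a_j-k$. The next value therefore has conditional mean at least $(\bar a_j-k/\lambda)_+$. By Equation 4 and the convexity of $v\mapsto v_+^k$,

$$\mathbb E[\psi\mid y]=\frac\rho t\sum_{j=1}^t\mathbb E_{S_j}\prod_{i\in S_j}a_i\ \ge\ \frac\rho t\sum_{j=1}^t\Big(\bar a_j-\frac k\lambda\Big)_+^k\ \ge\ \rho\alpha^k=2\theta .$$

Equation 2 now gives $\Pr[\psi<\theta\mid y]\le e^{-t\theta^2/2}$.

**Soundness.** If $y$ is independent of the key, the terms $z_jy_{S_j}$ are independent fair signs. Equation 2 gives $\Pr[\psi\ge\theta]\le e^{-t\theta^2/2}$.

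**Key size.** The key above has $O(\lambda^d\log^2\lambda)$ bits. To shorten it, keep $n$ and use $\ell=\lfloor\lambda^{1/(d+1)}\rfloor$ in place of $\lambda$ throughout. The key then has $o(\lambda)$ bits, and errors negligible in $\ell$ are negligible in $\lambda$. The learner in dimension $\ell$ runs its test for each of the polynomially many $\lambda$ that give this $\ell$, and outputs the coordinates that pass every time. With overwhelming probability, elements of $S$ pass at every such $\lambda$, while other coordinates fail at any $\lambda$ where the advantage is at least $\varepsilon$. This again contradicts Assumption 1. ∎
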